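# Pseudo-Phase Feedback and the Instability of Incoherence in Oscillator Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desynchronising feedback is designed with the asymptotic phase but implemented with a pseudo phase, such as the polar angle of a projected limit cycle. We ask what this substitution does to the evenly spread state of identical phase-reduced oscillators under continuous, static order-parameter feedback. When the law is written entirely in the pseudo phase, the weak-gain growth rates obey the sum rule $\sum_{m\ge2}(m^2-1)\gamma_m=\mathcal S/2$, where $\mathcal S$ is the Schwarzian action of the phase distortion. Unless the distortion is a Möbius map, the splay state is therefore unstable for all large populations and small gains. Without intrinsic coupling, the closed loop is a system of repulsively coupled rotators. In its continuum limit, every asynchronous state is linearly unstable at every gain if the velocity field is a trigonometric polynomial of degree at least two, or is smooth but not analytic. We also construct analytic exceptions. Finally, we determine all velocity-dependent gain weights whose higher-mode weak-gain growth rates are nonpositive for every distortion.

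## 1. Introduction

Desynchronisation control aims to spread a population of oscillators around their common cycle. Most feedback laws for this task use the asymptotic phase, which can rarely be measured. Yang, Zhang, Lamb, Voon, Schöll and Lin [1] replace it by a *pseudo phase*, an angle read from a planar projection of the cycle, and they attribute a small residual order parameter to the resulting error. With the exact phase, however, their static law leaves every mode above the first neutral, so even a small error can decide the long-term behaviour. Does pseudo-phase feedback keep an evenly spread population evenly spread?

The difference between a geometric angle and the true phase is familiar from data analysis [2]. The neutrality just mentioned comes from Watanabe–Strogatz integrability [3, 4], and higher harmonics can destroy it and create clusters [5, 6, 7]. The closest work concerns repulsively coupled rotators. Ronge and Zaks [8] describe exchanges of stability between splay and two-cluster states. Ronge, Zaks and Pereira [9] prove that, for small higher harmonics, the splay state is an equilibrium of an averaged system, and they study its hyperbolicity numerically. For pulse-coupled rotators with a few harmonics, most Floquet exponents are numerically indistinguishable from zero [10]. Two questions remain: (1) whether a general principle fixes the sign of the leading exponent, and (2) what happens far from the integrable case.

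We answer the first with a sum rule. It expresses a positive combination of weak-gain growth rates through the Schwarzian action, which is nonnegative by an inequality of Schwartz [11, 12]. No smallness of the phase error is needed. For the second, we prove instability of the continuum limit at every gain for several large classes of velocity fields. These include the generalised active rotators of [8, 9] with finitely many higher harmonics. A counterexample shows that some restriction on the field is necessary. We treat the continuous law that the event-triggered schemes of [1] emulate, and make no claim about the triggering itself.

Section 2 sets up the closed loop and its growth rates. Section 3 proves the sum rule and shows that small errors can make clusters attracting. Section 4 treats arbitrary gains. Section 5 classifies the weights that remove the weak-gain instability. Section 6 gives two examples, and Section 7 lists open problems.

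## 2. Problem formulation and preliminaries

We consider identical phase-reduced oscillators of frequency one,
$$
\dot\theta_j=1+\frac{c\kappa}{N}\sum_{l=1}^N\sin(\theta_l-\theta_j)+b(\theta_j)u_j,\qquad j=1,\dots,N.
$$
Here $b>0$ is smooth, $\kappa>0$ is the control gain, and $c\in\mathbb R$ is the fixed ratio of intrinsic coupling to gain. For a $2\pi$-periodic function $f$, we write $\langle f\rangle$ for its mean, $f_m=\langle fe^{-im\theta}\rangle$ for its Fourier coefficients, and $\|f\|^2=\langle|f|^2\rangle$.

**Hypothesis 2.1.** On the cycle the pseudo phase is $\phi(\theta)$, where $\phi$ is smooth, $\phi(\theta+2\pi)=\phi(\theta)+2\pi$ and $p:=\phi'>0$.

Put $z=e^{i\phi}$. We call $\phi$ *centred* if $\langle z\rangle=0$, so that an evenly spread continuum has zero pseudo order parameter. We call it *Möbius* if $z$ is a fractional linear function of $e^{i\theta}$.

**Remark 2.2.** The hypothesis says that the projected cycle winds once, monotonically, around the pivot. In [1, Section 5] the pivot is placed on the cycle itself. We take it inside, so that the angle makes a full turn.

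For identical frequencies, the static law of [1] evaluated with the pseudo phase is
$$
u_j=-\frac{\kappa}{N\tilde b(\theta_j)}\sum_l\sin\big(\phi(\theta_l)-\phi(\theta_j)\big),
$$
where $\tilde b$ is the actuator gain assumed by the controller. With the *weight* $w=b/\tilde b$, the closed loop is
$$
\dot\theta_j=1+\frac\kappa N\sum_lF(\theta_j,\theta_l),\qquad F(\theta,\vartheta)=c\sin(\vartheta-\theta)-w(\theta)\sin\big(\phi(\vartheta)-\phi(\theta)\big).\tag{2.1}
$$
The input acts on the pseudo phase with gain $pb$. Replacing the phase by the pseudo phase throughout the law thus gives $w=1/p$, which is our main case. The choices $\tilde b=b$ and $\tilde b=b_{\max}$, which also appear in [1], are covered in Section 5.

**Definition 2.3.** A *splay state* is a solution $\theta_j(t)=\Psi(\nu t+2\pi j/N)$, where $\nu>0$, $\Psi'>0$, and $\Psi-\mathrm{id}$ is $2\pi$-periodic.

Set $X=wz$ and $Y=pz=-iz'$, so that $Y_m=mz_m$. The *growth rates* are
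$$
\gamma_m=\frac c2\,\delta_{m1}-\frac12\operatorname{Re}\big(X_m\overline{Y_m}+X_{-m}\overline{Y_{-m}}\big),\qquad m\ge1.\tag{2.2}
$$
The next lemma is the classical weak-coupling calculation (compare [6]), made uniform in $N$.

**Lemma 2.4.** *Let $w$ be smooth. For small $\kappa$, uniformly in $N$, system (2.1) has a splay state with $\|\Psi-\mathrm{id}\|_{C^1}+|\nu-1|=O(\kappa)$, locally unique up to a time shift. For each fixed $m\ge1$, it has a Floquet exponent with real part $\kappa\big(\gamma_m+O(\kappa)+O(1/N)\big)$.*

*Proof.* Put $\chi_l=2\pi l/N$. The profile must solve $\nu\Psi'=1+\kappa\mathcal G_N(\Psi)$, where
$$
\mathcal G_N(\Psi)(x)=\frac1N\sum_lF\big(\Psi(x),\Psi(x+\chi_l)\big).
$$
At $\kappa=0$, the linearisation $(\xi,\tau)\mapsto\xi'+\tau$ is an isomorphism from $\{\xi\in C^1:\langle\xi\rangle=0\}\times\mathbb R$ onto $C^0$. The $C^2$ bounds of $\mathcal G_N$ are independent of $N$, so the implicit function theorem gives the first claim.

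If $-\nu\xi'+\kappa D\mathcal G_N(\Psi)\xi=\lambda\xi$, then $e^{\lambda t}\xi(\nu t+\chi_j)$ solves the variational equation. The simple eigenvalue $-im\nu$ of $-\nu\partial_x$ moves by $\kappa\Lambda_m^N+O(\kappa^2)$, where
$$
\Lambda^N_m=\big\langle e^{-imx}D\mathcal G_N(\mathrm{id})e^{imx}\big\rangle=\frac1N\sum_l\Gamma'(\chi_l)(e^{im\chi_l}-1),\qquad \Gamma(\chi)=\langle F(x,x+\chi)\rangle.
$$
Since $\Gamma'(\chi)=c\cos\chi-\operatorname{Re}\sum_n\overline{X_n}Y_ne^{in\chi}$, this Riemann sum has real part $\gamma_m+O(1/N)$. ∎

## 3. Instability at weak gain

In this section $w=1/p$. The *Schwarzian action* of $\phi$ is
$$
\mathcal S=\big\langle (p'/p)^2-p^2+1\big\rangle .
$$

**Theorem 3.1.** *For every $\phi$ satisfying Hypothesis 2.1 and every $c$,*
$$
\sum_{m\ge2}(m^2-1)\gamma_m=\frac{\mathcal S}{2}.\tag{3.1}
$$
*If $\phi$ is Möbius, then $\gamma_m=0$ for all $m\ge2$. Otherwise there are $N_0,\kappa_0,g>0$ such that, for all $N\ge N_0$ and $0<\kappa\le\kappa_0$, the splay state of Lemma 2.4 has a Floquet exponent with real part at least $g\kappa$.*

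*Proof.* We have $X\bar Y=1$, $X'=(ip-p'/p)X$ and $\bar Y'=-(ip-p'/p)\bar Y$. Parseval's identity and $\langle p\rangle=1$ give
$$
\sum_{m\in\mathbb Z}X_m\overline{Y_m}=1,\qquad \sum_{m\in\mathbb Z} mX_m\overline{Y_m}=1,\qquad \sum_{m\in\mathbb Z} m^2X_m\overline{Y_m}=-\big\langle(ip-p'/p)^2\big\rangle=1-\mathcal S.\tag{3.2}
$$
Subtracting the first identity from the third and using $Y_0=0$ proves (3.1). If $\phi$ is Möbius, then $X=iz^2/z'$ contains only the harmonics $0,\pm1$, so $\gamma_m=0$ for $m\ge2$.

Schwartz's inequality [11, 12] states that $\mathcal S>0$ when $\phi$ is not Möbius. We include a classical Sturm–Liouville proof. Let $q=(p'/p)'-\frac12(p'/p)^2+\frac12p^2$, so that $\langle q\rangle=(1-\mathcal S)/2$. The functions $p^{-1/2}e^{\pm i\phi/2}$ solve $y''+\frac12qy=0$. The solution $p^{-1/2}\sin\frac{\phi-\phi(s)}2$ is positive on $(s,s+2\pi)$ and vanishes at both ends, so the lowest Dirichlet eigenvalue there is zero. Hence
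$$
\int_s^{s+2\pi}\big(y'^2-\tfrac12qy^2\big)\,d\theta\ge0\qquad\text{for }y=\sin\tfrac{\theta-s}2 .
$$
Adding the cases $s=0$ and $s=\pi$ gives $\mathcal S\ge0$. Equality makes $\sin(\theta/2)$ a solution, so $q\equiv\frac12$. Then $p^{-1/2}e^{i\phi/2}$ is a combination of $e^{\pm i\theta/2}$. Dividing it by its conjugate shows that $\phi$ is Möbius.

Thus every other $\phi$ has some $\gamma_m>0$, and Lemma 2.4 applies. ∎

For small errors we can also identify an attractor. Consider a family
$$
\phi=\theta+\varepsilon f(\theta)+O(\varepsilon^2)\quad\text{in }C^\infty.\tag{3.3}
$$
For $m\neq1$,
$$
X_m=i\varepsilon(2-m)f_{m-1}+O(\varepsilon^2),\qquad Y_m=i\varepsilon mf_{m-1}+O(\varepsilon^2).\tag{3.4}
$$
Therefore, with remainders summable in $m$,
$$
\gamma_m=\frac{\varepsilon^2m}{2}\Big[(m-2)|f_{m-1}|^2+(m+2)|f_{m+1}|^2\Big]+O(\varepsilon^3),\qquad m\ge2.\tag{3.5}
$$
At leading order the error damps none of the higher modes.

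**Theorem 3.2.** *Let $c<1$ and assume (3.3). Suppose that either $n=2$ and $f_l\ne0$ for some odd $l\ge3$, or $n=3$ and $f_l\neq0$ for some $l\ge2$ not divisible by $3$. Fix a small $\varepsilon\neq0$ and a multiple $N$ of $n$. For all small $\kappa>0$, system (2.1) has an exponentially stable periodic orbit consisting of $n$ equal, perfectly synchronised clusters.*

*Proof.* The averaged system is $\dot\vartheta_j=\frac\kappa N\sum_l\Gamma(\vartheta_l-\vartheta_j)$. Equal, equally spaced clusters form an equilibrium of its phase differences.

Perturbations that are constant on each cluster have eigenvalues $\kappa\Lambda_m^n$, $1\le m<n$. As $\varepsilon\to0$, these tend to $\kappa(c-1)$ for $n=2$ and to $\kappa(c-1)/2$ for $n=3$. Perturbations with zero sum in each cluster have the eigenvalue
$$
-\frac\kappa n\sum_{l=1}^n\Gamma'(2\pi l/n)=-2\kappa\sum_{j\ge1}\gamma_{jn},
$$
which is negative by (3.5). By the averaging theorem, an exponentially stable equilibrium continues to a unique nearby periodic orbit, also exponentially stable. The same theorem applies in the invariant subspace of exact clusters, so uniqueness places the orbit there. ∎

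**Remark 3.3.** On this orbit the true order parameter is $O(\kappa)$. Judged by that quantity the control succeeds, although it has locked the population into two or three groups.

## 4. Instability at arbitrary gain

Now let $w=1/p$ and $c=0$, so that the controller faces no synchronising force. In the variables $\psi_j=\phi(\theta_j)$, system (2.1) becomes
$$
\dot\psi_j=U(\psi_j)-\frac\kappa N\sum_l\sin(\psi_l-\psi_j),\tag{4.1}
$$
with $U=p\circ\phi^{-1}$. We allow any smooth periodic $U$, including the sign-changing fields of [8, 9].

An *asynchronous state* of the continuum limit is a probability density proportional to $1/V$, where
$$
V(\psi)=U(\psi)-\kappa\operatorname{Im}(R_*e^{-i\psi})>0
$$
and $R_*$ is the mean of $e^{i\psi}$ under that density. Rescale time so that $\int_0^{2\pi}d\psi/V=2\pi$. In this section $\phi$ denotes a solution of $\phi'=V(\phi)$, with $p$, $z$, $X=z/p$ and $Y=pz$ as before. For a centred pseudo phase, the evenly spread population is such a state, with $R_*=0$ and the same $\phi$.

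Write a perturbed population as $\psi=\phi(\theta+\xi(\theta,t))$, with labels moving at $\dot\theta=1$. Linearisation gives $\partial_t\xi=L\xi$, where
$$
L\xi=-\xi'-k\big(X\langle\bar Y\xi\rangle+\bar X\langle Y\xi\rangle\big),\qquad k=\kappa/2.\tag{4.2}
$$
Let $x_m=(X_m,\overline{X_{-m}})$ and $y_m=(Y_m,\overline{Y_{-m}})$ be row vectors, and let $*$ denote the conjugate transpose.

**Lemma 4.1.** *Fix $k>0$.*

*(i) For all large $m$, $L$ has an eigenvalue $-im+\mu_m$ with $\mu_m=-kx_my_m^*+O(|x_m||y_m|/m)$.*

*(ii) As $\phi\to\mathrm{id}$ in $C^1$, the spectrum consists of the simple eigenvalue $0$, two eigenvalues near $-k\pm i$, and eigenvalues $-im+\mu_m$, $m\ge2$, with their conjugates. Uniformly in $m\ge 2$,*
$$
\mu_m=-k\left(\frac{X_m\overline{Y_m}}{1+\frac{ik}{m-1}}+\frac{\overline{X_{-m}}Y_{-m}}{1+\frac{ik}{m+1}}\right)+o(|x_m||y_m|).\tag{4.3}
$$

*Proof.* The eigenvalue equation reads $(\lambda+il)\xi_l=-kx_lv$, with $v=\sum_ly_l^*\xi_l$. Put $\lambda=-im+\mu$ with $|\mu|\le\frac12$, and
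$$
G_m(\mu)=\sum_{l\ne m}\frac{y_l^*x_l}{\mu+i(l-m)} .
$$
If $I+kG_m(\mu)$ is invertible, eliminating $\xi_l$ for $l\neq m$ shows that $\lambda$ is an eigenvalue exactly when
$$
\mu=-kx_m\big(I+kG_m(\mu)\big)^{-1}y_m^*.
$$
Rapid decay of the coefficients gives $G_m=O(1/m)$, and Rouché's theorem proves (i).

For $\phi=\mathrm{id}$, the operator is normal on $L^2$, with simple eigenvalues $-im$ for $|m|\ne1$ and $-k\pm i$. The perturbation is small in operator norm, so the spectrum consists of one simple eigenvalue uniformly close to each of these. By the Cauchy–Schwarz inequality, $G_m(\mu_m)=\operatorname{diag}\big(\frac i{m-1},\frac i{m+1}\big)+o(1)$ uniformly in $m\ge2$. This proves (ii). ∎

**Theorem 4.2.** *Let $\kappa>0$ be arbitrary, and consider any asynchronous state of (4.1). Then $L$ has an eigenvalue with positive real part in each of the following cases:*

*(a) $U$ is smooth but not real-analytic;*

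*(b) $U$ is a trigonometric polynomial of degree $n\ge2$;*

*(c) $R_*=0$, and $U$ is nonconstant with period $2\pi/n$ for some $n\ge3$;*

*(d) $\phi$ has the form (3.3), $f_l\neq0$ for some $l\ge2$, and $\varepsilon\ne0$ is sufficiently small, depending on $\kappa$ and the family.*

*In cases (a) and (b) there are infinitely many such eigenvalues.*

*Proof.* Case (d) follows from (3.4) and (4.3) with $m=l+1$. For (a) and (b), suppose that only finitely many eigenvalues have positive real part. Lemma 4.1(i) then gives
$$
\operatorname{Re}x_my_m^*\ge-\frac Cm|x_m||y_m|\qquad\text{for all large }m.\tag{4.4}
$$

*Case (a).* We show that (4.4) forces analyticity. Multiply by $m^{2n}$ and sum. For each $\eta>0$ there are $M$ and $C$, independent of $n\ge1$, such that
$$
\operatorname{Re}\big\langle X^{(n)}\overline{Y^{(n)}}\big\rangle\ge-\eta\|X^{(n)}\|\|Y^{(n)}\|-CM^{2n}.
$$
Differentiating $XY=z^2$ gives $X^{(n)}=-p^{-2}Y^{(n)}+E_n/Y$, where
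$$
E_n=2zz^{(n)}+\sum_{l=1}^{n-1}\binom nl\big(z^{(l)}z^{(n-l)}-X^{(l)}Y^{(n-l)}\big).
$$
The coefficient $-p^{-2}$ is negative. Substituting and taking $\eta=\frac12(\min p/\max p)^2$, we obtain
$$
\|X^{(n)}\|+\|Y^{(n)}\|\le C(\|E_n\|+M^n).
$$
Let $a_n=\|X^{(n)}\|+\|Y^{(n)}\|+\|z^{(n)}\|$. We have $z^{(n)}=iY^{(n-1)}$, and $\sup|g^{(l)}|\le C\|g^{(l+1)}\|$ for periodic $g$ and $l\ge1$. Hence
$$
a_n\le C\Big(M^n+a_{n-1}+\sum_{1\le l\le n/2}\binom nla_{l+1}a_{n-l}\Big),\qquad n\ge3.
$$
The usual induction of analytic regularity theory now gives $a_n\le AB^{n-2}n!/n^3$ for $n\ge2$, with $A=4a_2$. Indeed, under the inductive hypothesis the $l$th summand is at most $8A^2B^{n-3}n!\,n^{-3}(l+1)^{-2}$. For $B\ge M$, the right-hand side is therefore at most $C'B^{n-3}n!/n^3$, with $C'$ independent of $B$ and $n$. It suffices to take $B\ge\max(M,C'/A)$. Thus $z$ is analytic, and so are $\phi$, $V$ and $U$, a contradiction.

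*Case (b).* Write $V(\psi)=P(e^{i\psi})$, where $P$ is a Laurent polynomial with extreme powers $z^{\pm n}$. Then $z'=izP(z)$. Let $|\operatorname{Im}\theta|<\sigma$ be the widest strip in which $z$ is holomorphic and nonzero. By uniqueness of solutions, $z$ also omits the zeros of $P$. Picard's theorem gives $\sigma<\infty$.

Consider a boundary point $\theta_*$ of the strip. If $z$ has a cluster value in $\mathbb C\setminus\{0\}$ there, local existence continues it across $\theta_*$. Otherwise $z\to0$ or $z\to\infty$, and we call $\theta_*$ singular. At both $0$ and $\infty$, the form $dz/(izP(z))$ equals $d(s^n)$ for a local coordinate $s$ vanishing there. Hence, at a singular point, $z$ or $1/z$ is a holomorphic function of $(\theta-\theta_*)^{1/n}$ with a simple zero.

In particular, there are finitely many singular points per period. At least one exists because $\sigma$ is maximal. By the symmetry $z(\bar\theta)=1/\overline{z(\theta)}$, there is one at which $z\to\infty$.

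Since $X=z/P(z)$,
$$
T:=X'+i(n-1)z=iz\left(n-\frac{zP'(z)}{P(z)}\right).
$$
This rational function of $z$ is regular at both $0$ and $\infty$. Thus $T$ is continuous on the closed strip and absolutely continuous on its boundary lines. Shifting the contour gives $T_m=O(e^{-\sigma|m|}/|m|)$. Using $Y_m=mz_m$, we get
$$
m^2x_m=-(n-1)y_m+O(e^{-\sigma m}).
$$
The sequence $e^{\sigma m}|y_m|$ is unbounded. Otherwise $|z_m|\le Ce^{-\sigma|m|}/|m|$ for $m\neq0$, and $z$ would grow at most logarithmically towards the boundary, whereas it grows like $|\theta-\theta_*|^{-1/n}$. Along a subsequence, therefore, $x_my_m^*/(|x_m||y_m|)\to-1$. This contradicts (4.4).

*Case (c).* Here $V=U$. If $\phi$ were Möbius, $V$ would have degree at most one. So $\phi$ is not Möbius and $\mathcal S>0$. By symmetry, $X$ and $Y$ contain only harmonics $m\equiv1\pmod n$. For any $\xi$ with these harmonics, $\langle Y\xi\rangle=0$ because $n\ge3$. Consequently, a zero $s$ of
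$$
D(s)=1+k\sum_m\frac{X_m\overline{Y_m}}{s+i(m-1)}
$$
with $\operatorname{Re}s>0$ gives the eigenvalue $s-i$, with eigenfunction $\xi_m=X_m/(s+i(m-1))$. By (3.2), as $s\to\pm\infty$ along the real axis,
$$
D(s)=1+\frac ks+\frac{k\mathcal S}{s^3}+O(s^{-4}).
$$
Suppose that $D$ has no zero in the right half-plane. The meromorphic function $B(s)=\overline{D(-\bar s)}/D(s)$ is then holomorphic there. It has modulus one on the imaginary axis, and it tends to $1$ on the circles $|s|=j+\frac12$ as $j\to\infty$. By the maximum principle, $|B|\le1$ in the half-plane, so $Z=(1-B)/(1+B)$ has nonnegative real part.

The Herglotz representation gives, for real $s>0$,
$$
s\operatorname{Re}Z(s)=\alpha s^2+\int\frac{s^2}{s^2+t^2}\,d\varrho(t),\qquad\alpha\ge0,\quad\varrho\ge0,
$$
which is nondecreasing in $s$. But $s\operatorname{Re}Z(s)=k+k\mathcal Ss^{-2}+O(s^{-3})$ approaches its limit from above. This is a contradiction. ∎

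The instability passes to large finite populations.

**Corollary 4.3.** *In each case of Theorem 4.2, if $R_*=0$, then for all large $N$ system (4.1) has an exponentially unstable splay state whose profile tends to $\phi$ in $C^1$.*

*Proof.* The profile equation is
$$
-\nu\Psi'(x)+U(\Psi(x))-\frac\kappa N\sum_l\sin\big(\Psi(x+\chi_l)-\Psi(x)\big)=0 .
$$
Regard the left-hand side as a map $C^1\times\mathbb R\to C^0$. On bounded sets, it and its derivative differ from their continuum versions by $O(1/N)$. The continuum derivative at $(\phi,1)$ sends $(p\xi,\tau)$ to $p(L\xi-\tau)$. Restricted to $\langle\xi\rangle=0$, it is Fredholm of index zero.

An element of the kernel satisfies $\xi'+\tau=-\kappa\alpha/p$, where $\alpha=\operatorname{Re}(Az)$ and $A=\langle\bar Y\xi\rangle=-i\langle\bar z\xi'\rangle$. We have $\langle\alpha\xi'\rangle=\operatorname{Re}(i|A|^2)=0$, and $\langle\alpha\rangle=0$ because $R_*=0$. Multiplying by $\alpha$ and averaging gives $\alpha=0$, so the kernel is trivial.

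The profile therefore persists for large $N$. The linearisations converge in norm from $C^1$ to $C^0$, so the isolated unstable eigenvalue persists too. As in Lemma 2.4, it is a Floquet exponent. ∎

These results might suggest that every non-Möbius profile is unstable at every gain. That is false.

**Theorem 4.4.** *For every $\kappa>0$, there is a positive analytic $U$ with an asynchronous state for which every eigenvalue of $L$, apart from the simple eigenvalue $0$, has negative real part. The state constructed has $R_*\ne0$.*

*Proof.* Put $\beta=-3i/(4k)$ and define
$$
H(\zeta)=(1-\zeta)^{-1-\varepsilon}e^{\varepsilon\beta\zeta},\qquad h=\zeta H,\qquad\phi(\theta)=\theta+2\operatorname{Im}\log H(ae^{i\theta}).
$$
We first fix a small $\varepsilon>0$ and then let $a\downarrow0$, so that $\phi\to\mathrm{id}$. Subscripts on functions of $\zeta$ denote Taylor coefficients.

*Step 1: choice of $\varepsilon$.* With $\Pi=1+\varepsilon\zeta+\varepsilon\beta\zeta(1-\zeta)$, set
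$$
\mathsf X=\frac{h^2}{\zeta h'}=\zeta(1-\zeta)^{-\varepsilon}\frac{e^{\varepsilon\beta\zeta}}{\Pi},\qquad \mathsf Y=\zeta h'=\zeta(1-\zeta)^{-2-\varepsilon}e^{\varepsilon\beta\zeta}\,\Pi .
$$
On $|\zeta|\le4$ we have $e^{\varepsilon\beta\zeta}/\Pi=1-\varepsilon\zeta+\varepsilon\beta\zeta^2+O(\varepsilon^2\zeta^2)$. The coefficients $e_j$ of $(1-\zeta)^{-\varepsilon}$ satisfy $e_j\ge\varepsilon/j$ and $e_{j+1}\ge e_j/2$ for $j\ge1$. Cauchy's estimates therefore give, uniformly in $m\ge4$,
$$
\mathsf X_2=0,\qquad d:=\mathsf X_3=\varepsilon(\tfrac12+\beta)+O(\varepsilon^2),\qquad\mathsf X_m=e_{m-1}(1+O(\varepsilon)).
$$
Likewise, $\mathsf Y_m$ is $1+O(\varepsilon)$ times the corresponding positive coefficient of $\zeta(1-\zeta)^{-2-\varepsilon}$, and $h_2=1+O(\varepsilon)$. The choice of $\beta$ gives
$$
\operatorname{Re}\big[(\tfrac12+\beta)(1-\tfrac{ik}2)\big]=\tfrac18,\qquad\operatorname{Re}\big[-(\tfrac12+\beta)(1-ik)\big]=\tfrac14 .
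$$
We can thus fix $\varepsilon$ and $\delta>0$ so that the nonzero numbers
$$
\frac{-8d\,\overline{h_2}^{\,2}}{1+ik}\qquad\text{and}\qquad\frac{\mathsf X_m\overline{\mathsf Y_m}}{1+ik/(m-1)},\quad m\ge3,\tag{4.5}
$$
all lie in the sector $|\arg|\le\pi/2-\delta$.

*Step 2: the limit $a\to0$.* Put $\ell=\zeta H'/H$, and let a tilde denote conjugation of Taylor coefficients. On the circle $\zeta=ae^{i\theta}$,
$$
az=\frac{h}{\tilde H(a^2/\zeta)},\qquad p=\frac{\zeta h'}h+\tilde\ell(a^2/\zeta).
$$
These formulae continue $X$, $Y$, $\bar X=X/z^2$ and $\bar Y=Y/z^2$ holomorphically to $a\le|\zeta|<1$. They give
$$
aX=\mathsf X\Big[1-\frac{\overline{h_2}\,a^2}\zeta\Big(1+\frac{\mathsf X}h\Big)+O(a^4)\Big],\qquad aY=\mathsf Y\,[1+O(a^2)],
$$
$$
a\bar X=(1-\zeta)^{2+\varepsilon}O(a^2),\qquad a\bar Y=(1-\zeta)^\varepsilon O(a^2).
$$
Here $\mathsf X/h=(1-\zeta)/\Pi$, and each $O$-term is holomorphic, with the stated bound, on $\frac12\le|\zeta|\le2$. The Laurent coefficients of these terms decay geometrically, whereas $|\mathsf X_m|\asymp m^{\varepsilon-1}$ for $m\ge3$ and $|\mathsf Y_m|\asymp m^{1+\varepsilon}$. Convolution therefore gives, uniformly in $m$,
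$$
x_m=a^{m-1}\mathsf X_m\big[(1,0)+O(a^2)\big]\quad(m\ge3),\qquad y_m=a^{m-1}\mathsf Y_m\big[(1,0)+O(a^2)\big]\quad(m\ge2).
$$
From $(1/h)'=-1/(\zeta\mathsf X)$ we get $1/h=\zeta^{-1}-h_2+d\zeta+\cdots$. The coefficient of $\zeta^3$ in $\mathsf X^2/h$ is then $3d$. Hence
$$
X_2=-4d\,\overline{h_2}\,a^3+O(a^5),\qquad|x_2|=O(a^3),\qquad Y_2=2h_2a+O(a^3).
$$
By (4.3) and (4.5), $\operatorname{Re}\mu_m<0$ for all $m\ge2$ once $a$ is small. Lemma 4.1(ii) accounts for the rest of the spectrum.

Finally, $R_*=\langle z\rangle=-\overline{h_2}\,a+O(a^3)\neq0$. The field $U=p\circ\phi^{-1}+\kappa\operatorname{Im}(R_*e^{-i\psi})$ is analytic, is positive for small $a$, and has this asynchronous state. ∎

## 5. Control laws robust to phase distortion

The rate $p$ can be measured, since it is the angular velocity of the pseudo phase on the free cycle. Multiplying the law of Section 3 by $pW(p)$ realises any weight $w=W(p)$. We now determine which weights avoid the instability, for arbitrary $c$.

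**Theorem 5.1.**

*(i) Let $W:(0,\infty)\to(0,\infty)$ be smooth. The weight $w=W(p)$ gives $\gamma_m\le0$ for all $m\ge2$ and all centred $\phi$ if and only if*
$$
W(p)=A+Bp\qquad\text{with}\qquad0\le A\le2B .
$$
*In that case the inequalities also hold for non-centred $\phi$.*

*(ii) Let $w(\theta)>0$ be smooth and independent of $\phi$. There are centred $\phi$, arbitrarily close to the identity in $C^\infty$, with $\gamma_m>0$ for some $m\ge2$.*

*Proof.* (i) For $W=A+Bp$ we have $X_m=(A+Bm)z_m$, so
$$
\gamma_m=-\frac m2\Big[(Bm+A)|z_m|^2+(Bm-A)|z_{-m}|^2\Big],\qquad m\ge2.\tag{5.1}
$$
This proves sufficiency. Positivity of an affine $W$ forces $A,B\ge0$. The centred map $\phi=\theta+\varepsilon\sin3\theta$ has $z_2=0$ and $z_{-2}=-\varepsilon/2+O(\varepsilon^2)$, so $A\le2B$ is necessary.

Suppose that $W$ is not affine. The points of its graph over $\frac12$ and $2$, together with a suitable third point of the graph, span a triangle with an interior point $(1,w_0)$. Put
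$$
\phi_\infty=\theta+\varepsilon\sin2\theta,\qquad w_\infty=w_0-\eta\cos2\theta,\qquad0<\varepsilon\ll\eta\ll1 .
$$
Then $(\phi_\infty',w_\infty)$ stays in the triangle. For this pair, (2.2) gives $\gamma_3=\frac38\varepsilon\eta+O(\varepsilon^2)>0$.

We approximate the pair by the chattering construction of relaxed control. Divide $[0,\pi]$ into $j$ equal cells. In each cell, let $p$ take the abscissae of the three vertices, in proportions equal to the cell averages of the barycentric coordinates of $(\phi_\infty',w_\infty)$. Extend with period $\pi$ and mollify on the scale $j^{-2}$.

The resulting functions $p^{(j)}$ are smooth, positive and uniformly bounded, with mean one. Moreover, $(p^{(j)},W(p^{(j)}))\rightharpoonup(\phi_\infty',w_\infty)$ weakly. The primitives $\int_0^\theta p^{(j)}$ are centred by symmetry and converge uniformly to $\phi_\infty$. Hence $X_{\pm3}$ and $Y_{\pm3}$ converge, and $\gamma_3>0$ for large $j$.

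(ii) If $w_l\ne0$ for some $l\ge2$, take $\phi=\theta+\varepsilon\sin(l\theta+\alpha)$, which is centred by symmetry. Then
$$
\gamma_{l+1}=-\tfrac14(l+1)\,\varepsilon\operatorname{Re}(w_le^{-i\alpha})+O(\varepsilon^2),
$$
which is positive for a suitable $\alpha$. Otherwise $w$ has degree at most one, and $\phi=\theta+\varepsilon\sin3\theta$ gives $\gamma_2=\langle w\rangle|z_{-2}|^2>0$. ∎

**Remark 5.2.** By part (ii) and Lemma 2.4, the normalisations $\tilde b=b$ and $\tilde b=b_{\max}$ also destabilise the splay state for some arbitrarily small centred errors, at small gain and large $N$.

**Remark 5.3.** The simplest repair is $W(p)=p$, which multiplies the pseudo-phase law by $p^2$. By (5.1), every mode $m\ge2$ present in $z$ then has $\gamma_m<0$, whereas the exact phase leaves it neutral. For centred $\phi$ and $c=0$, the continuum linearisation is (4.2) with $X=Y$. Real perturbations therefore satisfy
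$$
\frac{d}{dt}\|\xi\|^2=-2\kappa\,|\langle\bar Y\xi\rangle|^2\le0
$$
at every gain.

## 6. Examples

Both examples use $w=1/p$.

### 6.1. Elliptical cycles

Suppose that the projected cycle is $(\cos\theta,r\sin\theta)$, $r>0$, with the pivot at its centre. This is the leading-order shape of a cycle born in a Hopf bifurcation. The pseudo phase is centred, and
$$
U(\psi)=r\cos^2\psi+r^{-1}\sin^2\psi,\qquad\mathcal S=\frac{3(r-1)^2}{2r}.
$$
Unless $r=1$, the field has degree two. For $c=0$ and every gain, the evenly spread continuum has infinitely many unstable modes by Theorem 4.2(b). The corresponding splay states are unstable for large $N$ by Corollary 4.3.

### 6.2. Van der Pol oscillators

For $\ddot v=\varepsilon(1-v^2)\dot v-v$, put $(v,\dot v)=(\rho\cos\psi,-\rho\sin\psi)$. On the cycle $\rho=2+O(\varepsilon)$, so
$$
\dot\psi=1-\frac\varepsilon2(\sin2\psi+\sin4\psi)+O(\varepsilon^2).
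$$
Thus (3.3) holds with $f=\frac14\cos2\theta+\frac18\cos4\theta$, and (3.5) gives
$$
\gamma_3=\frac{27}{512}\varepsilon^2+O(\varepsilon^3),\qquad\gamma_5=\frac{15}{512}\varepsilon^2+O(\varepsilon^3).
$$
These values agree with (3.1), since $\mathcal S=\frac94\varepsilon^2+O(\varepsilon^3)$. For $c<1$, $3\mid N$ and small damping and gain, Theorem 3.2 yields an attracting state of three synchronised clusters. At $\varepsilon=0.1$, the damping used in [1], the leading term of $\gamma_3$ corresponds to a growth time of about $1900/\kappa$. A short simulation would easily miss it.

## 7. Conclusion

Writing the static desynchronisation law in a pseudo phase changes the stability of the evenly spread state. At weak gain the Schwarzian action measures the effect, and in large populations every non-Möbius distortion causes instability. The velocity-dependent weights that keep all higher weak-gain growth rates nonpositive are exactly $A+Bp$ with $0\le A\le2B$. Without intrinsic coupling, the instability persists at every gain for the classes in Theorem 4.2, but not for all analytic fields.

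The exceptions in Theorem 4.4 have $R_*\ne0$, and we have proved only spectral stability for them. We do not know whether a non-Möbius exception with $R_*=0$ exists. The effects of event-triggered sampling, noise and frequency spread also remain open.

## References

[1] L. Yang, J. Zhang, J. Lamb, V. Voon, E. Schöll and W. Lin, *Event-triggered stabilisation of desynchronisation in networked oscillatory systems*, arXiv:2608.14907, 2026.

[2] B. Kralemann, L. Cimponeriu, M. Rosenblum, A. Pikovsky and R. Mrowka, *Phase dynamics of coupled oscillators reconstructed from data*, Phys. Rev. E, 77 (2008), 066205.

[3] S. Watanabe and S. H. Strogatz, *Constants of motion for superconducting Josephson arrays*, Phys. D, 74 (1994), pp. 197–253.

[4] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, *Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action*, Chaos, 19 (2009), 043104.

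[5] D. Golomb, D. Hansel, B. Shraiman and H. Sompolinsky, *Clustering in globally coupled phase oscillators*, Phys. Rev. A, 45 (1992), pp. 3516–3530.

[6] K. Okuda, *Variety and generality of clustering in globally coupled oscillators*, Phys. D, 63 (1993), pp. 424–436.

[7] C. C. Gong, C. Zheng, R. Toenjes and A. Pikovsky, *Repulsively coupled Kuramoto–Sakaguchi phase oscillators ensemble subject to common noise*, arXiv:1812.05883, 2018.

[8] R. Ronge and M. A. Zaks, *Splay states and two-cluster states in ensembles of excitable units*, Eur. Phys. J. Spec. Top., 2021, doi:10.1140/epjs/s11734-021-00173-2.

[9] R. Ronge, M. A. Zaks and T. Pereira, *Continua and persistence of periodic orbits in ensembles of oscillators*, arXiv:2302.06331, 2023.

[10] M. Calamai, A. Politi and A. Torcini, *Stability of splay states in globally coupled rotators*, arXiv:0903.1867, 2009.

[11] R. Schwartz, *A projectively natural flow for circle diffeomorphisms*, Invent. Math., 110 (1992), pp. 627–647.

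[12] S. Tabachnikov, *Variations on R. Schwartz's inequality for the Schwarzian derivative*, arXiv:1006.1339, 2010.
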